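# Online Learning on Curved Analytic Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case loss bounds for stochastic gradient descent (SGD) are known for linear predictors, single neurons and the scale invariant predictor on the sphere. We ask for which other model classes some Riemannian metric yields such a bound. We answer the local, noise-free form of this question for real-analytic classes whose inputs are effectively at least two-dimensional. There are only two cases. In the first the class is flat: near almost every parameter there are coordinates in which each example imposes a linear equation, and a suitable metric gives a local loss bound. In the second, almost every target is unstable in every metric. For any small learning rate, and any nearby start that computes a different function, some sequence of correctly labelled examples drives SGD a fixed distance away. If the parameters are locally identifiable, the cumulative loss can be made to grow linearly. The second case includes linear prediction on every non-affine analytic constraint manifold of dimension at least three. It also includes every fully connected network with biases, an affine output, two or more inputs and hidden units with an analytic non-algebraic activation.

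## 1 Introduction

The LMS algorithm has a guarantee that needs no statistical assumptions. If some linear predictor fits the data, its cumulative loss is bounded on every sequence of bounded inputs [2]. Similar bounds hold for exponentiated gradient [3] and for single neurons [4]. Krakowski, Mahony, Williamson and Warmuth [1] proposed a geometric way to extend them. They equip the parameter space with a Riemannian metric, update along geodesics, and replace convexity by compatibility between the loss and the metric. They proved a bound for one problem on the sphere, with noise-free data and a start near the target. They left open how widely the method applies.

The freedom to choose a metric is large, and one might expect it to accommodate many nonlinear models. Nor is there a lack of information in the data, since classes with polynomial covering numbers can be learned with bounded loss by unrestricted algorithms [5]. Nevertheless, the positive results for gradient methods need extra structure. Some assume that the loss is convex after a change of variables [6]. Others treat a fixed finite sample and an overparametrised model [7]. In inverse problems one assumes the tangential cone condition [8], which for a scalar equation forces the solution set into a hyperplane.

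The negative results known to us concern particular constructions. Barakat *et al.* [9] exhibit a reparametrisation under which gradient descent has linear regret, and Zheng [10] proves linear regret for Oja's rule. Neither works with data that a target fits exactly. Schliserman *et al.* [11] construct a homogeneous model on which sequential training, from a particular start, never fits all its tasks. Shumailov *et al.* [12] show experimentally that reordering clean data can disrupt the training of networks.

In this paper we classify the model classes for which the geometric method can succeed. We assume that the class is real analytic and that the direction of its gradient depends on at least two input variables. The number of parameters may be far larger than the number of inputs. We show that stability of SGD at a single generic target, in any metric, forces the class to be linear after a change of coordinates. Otherwise an adversary who chooses only the inputs can drive the algorithm away from the target (Theorem 3). In the identifiable case this rules out every sublinear worst-case loss bound, even a local one for noise-free data.

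The adversary uses inputs on which the learner is almost right. An error $r$ moves the parameter by order $r$ but costs only $r^2$, so such motion is nearly free. This is an accessibility argument of the kind that goes back to Carathéodory and Chow [13]. The main work is to show that if free motion cannot reach every direction, then all solution sets are totally geodesic for one connection, and that this connection is projectively flat. These two steps amount to the vanishing of the tensors of Douglas [14] and Weyl [15]. Cartan's axiom of planes [16] reaches a related conclusion from totally geodesic submanifolds in *every* direction. Here we may have only a two-parameter family of hypersurfaces through each point.

Section 4 states the theorem, Section 5 contains the geometry, and Section 6 constructs the input sequences and treats constraint manifolds and networks.

## 2 Preliminaries and Notation

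We use the framework of [1], with the following components.

**Input space.** A connected open set $\Omega\subseteq\mathbb R^k$.

**Parametrised model class (PMC).** A real-analytic function $(p,x)\mapsto f_p(x)\in\mathbb R$ on $\mathbf M\times\Omega$. Here $\mathbf M$ is a connected analytic manifold of dimension $N$.

**Data.** An arbitrary sequence of inputs $x_t$, labelled by $y_t=f_{p_\star}(x_t)$ for a fixed *target* $p_\star\in\mathbf M$.

**Loss.** The error is $r(p,x)=f_p(x)-f_{p_\star}(x)$, and $\mathbf{loss}_T=\sum_{t<T}r(p_t,x_t)^2$.

The *solution set* of an example $(x,y)$ is $\{p:f_p(x)=y\}$. The *feature* of $x$ at $p$ is the differential $\xi(p,x)=\partial_pf_p(x)$, written as a row vector. In a chart, $H(p,x)[e]$ denotes the second derivative of $f_p(x)$ in the parameter direction $e$. Let $\mathcal F_p$ be the span of all features at $p$, and let $n=\max_p\dim\mathcal F_p$. We call the PMC *identifiable* if $n=N$.

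Our standing assumption says that there are at least two effective inputs.

**(R)** At some $(p,x)$, the covectors $\xi,\ \partial\xi/\partial x^1,\dots,\partial\xi/\partial x^k$ span a space of dimension at least three.

In particular $n\ge3$. We often use two consequences of analyticity on a connected domain. A matrix of analytic functions has its maximal rank on an open set of full measure. An analytic vector-valued function has the same span on every nonempty open subset.

Suppose $\dim\mathcal F_o=n$, and choose inputs $z_1,\dots,z_n$ with independent features at $o$. The functions $w^j(p)=f_p(z_j)-f_o(z_j)$ extend to a chart $(w,q)$ centred at $o$, defined on a product of balls. All features lie in the span of the $dw^j$, so $f_p$ depends only on $w$. We call this a *reduced chart*.

**Definition 1.** *An update rule $p_{t+1}=\mathfrak A(p_t,x_t,y_t)$ is of* gradient type *if it is smooth near the set $\{y=f_p(x)\}$, and on that set*

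$$\mathfrak A=p,\qquad \frac{\partial\mathfrak A}{\partial y}=\kappa(p,x)\,P(p)\,\xi(p,x)^\top .$$

*Here $\kappa>0$ is smooth, and $P(p)$ is a smoothly varying symmetric form on covectors that is positive definite on $\mathcal F_p$. The* gain *is $\gamma=\kappa\,\xi P\xi^\top$. The rule is* moderate *at $p$ if $0<|1-\gamma(p,x)|<1$ for at least one input $x$.*

In a chart, such a rule has the form

$$p_{t+1}=p_t-r\,\kappa P\xi^\top+O(r^2). \tag{1}$$

The main example is the geodesic update of [1] for a smooth metric $g$,

$$p_{t+1}=\operatorname{Exp}_{p_t}\!\big(-\eta\operatorname{grad}r(\cdot,x_t)^2\big). \tag{2}$$

It has $\kappa=2\eta$ and $P=g^{-1}$. At any point with a nonzero feature it is moderate for all small $\eta$. Plain SGD, natural gradient, smooth link-function updates, and gradient steps followed by projection onto $\mathbf M$ are also of gradient type.

## 3 Two Examples on the Sphere

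The two cases of the theorem already occur for linear predictors $\langle p,x\rangle$ with $p$ on the unit sphere.

### 3.1 The Scale Invariant Predictor

In the problem analysed in [1], every input is orthogonal to $p_\star$ and every label is zero. The solution sets are great subspheres, which central projection turns into hyperplanes.

An input on which $p$ makes no error is orthogonal to both $p$ and $p_\star$. The corresponding update direction is therefore tangent to the set of points at constant distance from $p_\star$. Nearly correct predictions can move the parameter around the target, but to first order they cannot move it away.

### 3.2 Labelled Regression

Now allow all inputs, with labels $\langle p_\star,x\rangle$. The inputs on which $p\ne p_\star$ makes no error form the hyperplane $(p-p_\star)^\perp$. Their features are their projections onto the tangent space $p^\perp$. Since

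$$\langle p,p-p_\star\rangle=1-\langle p,p_\star\rangle\neq0,$$

these projections fill the whole tangent space. A slight perturbation of such an input produces a small error of either sign. The adversary can thus push $p$ in any direction, whatever the metric.

In this example the input dimension exceeds the number of parameters. In a network it is much smaller, and the inputs without error form a curved hypersurface whose features are hard to compute.

## 4 Model Classes and Compatible Geometries

The notion of strong compatibility in [1] requires solution sets to be totally geodesic. We isolate this requirement and allow the connection to be arbitrary. Statements about solution sets refer to their points with $\xi\ne0$.

**Definition 2.** *A PMC is* compatible *with a torsion-free connection if all its solution sets are totally geodesic. It is* flat at $o$ *if there is a smooth chart about $o$ in which all its solution sets are locally hyperplanes.*

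Generalised linear models with fixed features are flat. So are ratios of two linear models, and reparametrisations of these. Flatness is a projective notion, and it allows the round geometry of Section 3.1.

Write the geodesic equation as $\ddot p=-\Gamma(\dot p)$, where $\Gamma$ is a vector-valued quadratic form at each point. Differentiating $f$ twice along a geodesic shows that compatibility means

$$H(p,x)[e]=\xi(p,x)\,\Gamma(e)\qquad\text{whenever }\xi(p,x)\ne0\text{ and }\xi(p,x)e=0. \tag{3}$$

Equivalently, the equation holds for $e=(\xi a)b-(\xi b)a$, for all vectors $a,b$ and all $x$. In this form (3) is a linear system for $\Gamma$ whose coefficients are analytic in $p$ and $x$. A change of chart transforms $\Gamma$ by an affine bijection. Hence the ranks of the system and of its augmented system do not depend on the chart.

Let $\mathbf M_0$ be the set of $p$ at which these two ranks and $\dim\mathcal F_p$ are maximal, and at which (R) holds for some $x$. It is open, has full measure, and depends only on the PMC. Comparing the two ranks gives an alternative:

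*Either (3) is solvable at every point of $\mathbf M_0$, with solutions that are locally analytic in $p$, or it is solvable at no point of $\mathbf M_0$.*

In a reduced chart, (3) is solvable exactly when the same system in the variables $w$ alone is solvable.

**Theorem 3.** *For an analytic PMC satisfying (R), exactly one of the following holds.*

**(a)** *The PMC is flat at every point of $\mathbf M_0$. For each $p_\star\in\mathbf M_0$ there is a metric with the following property. Let $K\subset\Omega$ be a compact set on which $\xi(p_\star,\cdot)\neq0$. For small $\eta$, for $p_0$ near $p_\star$, and for all inputs from $K$, the update (2) never increases the distance to $p_\star$, and*

$$\mathbf{loss}_T\le\operatorname{dist}(p_0,p_\star)^2/\eta .$$

**(b)** *The PMC is flat nowhere. Let $p_\star\in\mathbf M_0$, and take any rule of gradient type that is moderate at $p_\star$. Then there are a neighbourhood $U$ of $p_\star$, a compact set $K\subset\Omega$ on which $\xi(p_\star,\cdot)\ne0$, and constants $\rho,C,c>0$, such that the following hold for every $p_0\in U$ with $f_{p_0}\neq f_{p_\star}$.*

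1. *Some finite sequence of inputs from $K$ gives*
$$\max_{x\in K}|r(p_T,x)|\ge\rho\qquad\text{and}\qquad \mathbf{loss}_T\le C\operatorname{dist}(p_0,p_\star)^2 .$$
2. *If the PMC is identifiable, some infinite sequence with finitely many distinct inputs from $K$ gives $\liminf_T\mathbf{loss}_T/T\ge c$.*

In (b) the distance refers to any fixed metric. The constants $\rho$ and $c$ do not shrink as $p_0$ approaches $p_\star$. For rules that are not moderate, the proof gives the same conclusions on an open set of starts with $p_\star$ in its closure.

We first prove the bound in (a). It is a local extension of Lemmas 7 and 9 of [1].

**Proposition 4.** *Suppose that near $p_\star$ the PMC is compatible with the Levi-Civita connection of $g$. Let $K$ be a compact set on which $\xi(p_\star,\cdot)\ne0$, and let $2\eta\max_K\|\xi(p_\star,x)\|_g^2\le1$. Then, for $p_t$ near $p_\star$ and $x_t\in K$, the update (2) satisfies*

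$$\operatorname{dist}(p_{t+1},p_\star)^2\le\operatorname{dist}(p_t,p_\star)^2-\eta\,r(p_t,x_t)^2 .$$

*Proof.* Use normal coordinates centred at $p_\star$. On a small ball, the same for all $x\in K$, the error vanishes on the hyperplane $\xi(0,x)p=0$. Hence $r=m(p,x)\,\xi(0,x)p$, with $m$ smooth and $m(0,x)=1$. Differentiating in the radial direction gives $\xi(p,x)p=r\,(1+O(\|p\|))$.

By the Gauss lemma, $p^\top g^{-1}\xi^\top=\xi p$. The update is $p'=p-2\eta r\,g^{-1}\xi^\top+O(\eta^2r^2)$. Therefore, uniformly on $K$,

$$\|p'\|^2-\|p\|^2=-4\eta r^2\big(1-\eta\|\xi(0,x)\|^2+O(\|p\|)\big).$$

For small $\|p\|$ this is at most $-\eta r^2$. $\square$

Assumption (R) cannot simply be dropped. Take a small disc about a point $o$ of an analytic surface with non-constant curvature. For an angle $x$, project $p$ orthogonally onto the geodesic through $o$ in direction $x$, and let $f_p(x)$ be the signed arc length of the foot. The solution sets are the geodesics near $o$, so Proposition 4 applies. By Beltrami's theorem, no chart straightens them.

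## 5 Deriving the Geometry from the Model Class

In this section we give a criterion for (3) to be solvable, and show that solvability implies flatness. We work in the variables $w\in V=\mathbb R^n$ of a reduced chart.

Until Section 5.3 we fix a point of $\mathbf M_0$ and write $\xi(x)$ and $H_x[e]$. The features span $V^*$ on every open set of inputs, and (R) holds for a dense set of inputs.

### 5.1 Zero Sets of Features

Call $x_0$ a *regular zero* of $e_0\in V$ if

$$\xi(x_0)\ne0,\qquad \xi(x_0)e_0=0,\qquad \partial_x(\xi e_0)(x_0)\neq0 .$$

After renumbering the inputs, write $x=(s,\tau)$ with $\partial_\tau(\xi e_0)(x_0)\neq0$. The implicit function theorem gives a ball $E$ about $e_0$, a ball $B\subset\mathbb R^{k-1}$ and an interval $J$ with the following property. For $e\in E$, both $\xi$ and $\partial_\tau(\xi e)$ are nonzero on $B\times J$, and the zeros of $\xi e$ there form an analytic graph

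$$\Sigma_e=\{x(e,s):s\in B\}.$$

We call this a *patch*. An analytic function of $(e,x)$ that vanishes whenever $x\in\Sigma_e$ is an analytic multiple of $\xi(x)e$.

The first lemma is a local version of a classical fact about hyperplane sections of projective varieties. Write $e^\perp\subset V^*$ for the annihilator of $e$.

**Lemma 5.** *In any patch, $\xi(\Sigma_e)$ spans $e^\perp$ for all $e$ in a dense open subset of $E$.*

*Proof.* We begin with an observation. Let $b(e)\in V$ be analytic on a ball in $E$, and suppose $\xi\,b(e)=0$ on $\Sigma_e$. Write

$$\xi(x)\,b(e)=\mu(e,x)\,\xi(x)e. \tag{4}$$

Differentiating in $e$ and restricting to $\Sigma_e$ gives $\xi(x)\,Db(e)=\mu(e,x)\,\xi(x)$. So $\mu(e,x)$ is an eigenvalue of the matrix $Db(e)$. Since $\Sigma_e$ is connected, $\mu(e,\cdot)$ is constant on $\Sigma_e$.

By analyticity it is enough to find one $e$ for which $\xi(\Sigma_e)$ spans $e^\perp$. Suppose there is none. On a ball where this span has maximal dimension, we can choose $b(e)$ as above and nowhere parallel to $e$. Subtracting from $b(e)$ the multiple of $e$ given by the constant in (4), we may assume that this constant is zero. Since $b(e)\neq0$, the function $\xi b$ does not vanish identically. Hence

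$$\xi(x)\,b(e)=\nu(e,x)\,(\xi(x)e)^m$$

for some $m\ge2$, with $\nu$ not identically zero on the hypersurface $\xi(x)e=0$.

Differentiate $m-1$ times in $e$ along a fixed vector $a$. This gives an identity of the form (4) for $\partial_a^{m-1}b$, whose multiplier on $\Sigma_e$ is $m!\,\nu\,(\xi a)^{m-1}$. By the observation, this multiplier is constant on $\Sigma_e$ for every $a$. Taking ratios for different $a$ shows that the direction of $\xi$ is locally constant along $\Sigma_e$ wherever $\nu\neq0$.

At such a point, $\xi$ and its input derivatives span at most two dimensions. These points include an open set of inputs, because $\xi\ne0$ makes the projection $(e,x)\mapsto x$ of the hypersurface a submersion. This contradicts (R). $\square$

**Lemma 6.** *Suppose $\xi(\Sigma_e)$ spans $e^\perp$. Let $Q\colon V\to V$ be a polynomial map such that $\xi(x)Q(a)=0$ whenever $x\in\Sigma_e$ and $\xi(x)a=0$. Then $Q(a)\wedge a\wedge e=0$ for all $a$.*

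*Proof.* Put $\varphi(s)=\xi(x(e,s))$. It spans a space of dimension $n-1\ge2$, so for some coordinate derivative $\partial$, the covectors $\varphi$ and $\partial\varphi$ are independent somewhere. They can be completed to a basis of $e^\perp$ by other values of $\varphi$. Thus none of the analytic functions

$$\det\big(\partial\varphi(s_i),\varphi(s_1),\dots,\varphi(s_{n-2})\big),\qquad 1\le i\le n-2,$$

vanishes identically on $B^{n-2}$. Choose $s_1,\dots,s_{n-2}$ at which all of them are nonzero.

Let $a_0\notin\mathbb Re$ be annihilated by every $\varphi(s_i)$. Then $\partial\varphi(s_i)a_0\ne0$ for each $i$. These zeros therefore persist: for every $a$ near $a_0$, there are $n-2$ independent values of $\varphi$ that annihilate $a$. Their common kernel is the span of $a$ and $e$, and it contains $Q(a)$. The polynomial identity holds near $a_0$, and hence everywhere. $\square$

### 5.2 Existence of a Compatible Connection

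Call $e\in V$ *exposed* if it has regular zeros $x_1,\dots,x_n$ for which the vectors

$$\big(\xi(x_i),\,H_{x_i}[e]\big)\in e^\perp\times\mathbb R \tag{5}$$

are independent. Section 6 shows that exposed directions are routes away from the target.

**Lemma 7.** *Suppose (3) has no solution at the given point. Then in every patch there are $s_1,\dots,s_n\in B$ and an analytic function $D\not\equiv0$ on $E$, such that $e$ is exposed by the points $x(e,s_i)$ whenever $D(e)\neq0$.*

*Proof.* Suppose the vectors $(\xi(x),H_x[e])$, $x\in\Sigma_e$, have rank $n$ for some $e\in E$. Then a suitable minor serves as $D$. We assume instead that their rank is at most $n-1$ for every $e\in E$, and we construct a solution of (3).

By Lemma 5 we may pass to a smaller ball on which $\xi(\Sigma_e)$ spans $e^\perp$. On $\Sigma_e$ we then have $H_x[e]=\xi(x)G$, for a vector $G$ that is unique modulo $e$. Choose linear coordinates in which the centre of the ball is $(1,0)\in\mathbb R\times\mathbb R^{n-1}$. Restrict to $e=(1,v)$, and normalise $G$ to have first coordinate zero. Then $G=G(v)\in\mathbb R^{n-1}$ is analytic, and

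$$H_x[e]-\xi(x)G(v)=\mu(v,x)\,\xi(x)e .$$

Differentiate three times along $a\in\{0\}\times\mathbb R^{n-1}$. The quadratic term $H_x[e]$ disappears, and on $\Sigma_e$ we obtain

$$-\xi(x)\,\partial_a^3G=3\,(\partial_a^2\mu)\,\xi(x)a .$$

Apply Lemma 6, extending $a\mapsto\partial_a^3G$ to $V$ by projection along $e$. It shows that $\partial_a^3G$ is parallel to $a$. Since $n-1\ge2$, it follows that

$$\partial_a^3G(v)=\theta_v(a)\,a$$

for a quadratic form $\theta_v$.

Consequently $\partial_b\partial_a^3G$ is parallel to $a$ for every $b$. In particular $\partial_a^4G=\chi(a)a$ for a cubic form $\chi$. Differentiating this last identity with respect to $a$, in the direction $b$, gives

$$4\,\partial_b\partial_a^3G\equiv\chi(a)\,b\pmod{a}.$$

Taking $b$ independent of $a$ shows that $\chi=0$. Thus $G$ is a polynomial of the form

$$G(v)=G_2(v)+\tfrac16\theta(v)\,v,$$

where $G_2$ has degree at most two and $\theta$ is a fixed quadratic form.

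Modulo $e=(1,v)$, the vector $(0,G(v))$ equals $(-\tfrac16\theta(v),G_2(v))$, which has degree at most two. Let $\Gamma$ be its homogenisation to a quadratic map on $V$. For $x$ in an open set, $H_x[e]=\xi(x)\Gamma(e)$ holds on an open subset of $\ker\xi(x)$, and hence on all of $\ker\xi(x)$. Substituting $e=(\xi a)b-(\xi b)a$ and continuing analytically in $x$ gives (3) on all of $\Omega$. This is a contradiction. $\square$

### 5.3 Flatness

We use Weyl's theorem [15] in the following form. Suppose a torsion-free connection in dimension $n\ge3$ has curvature

$$R(a,b)c=S(b,c)a-S(a,c)b-\big(S(a,b)-S(b,a)\big)c \tag{6}$$

for a field of bilinear forms $S$; that is, its projective curvature vanishes. Then every point has a chart in which the geodesics are straight lines.

**Proposition 8.** *If (3) is solvable on $\mathbf M_0$, then the PMC is flat at every point of $\mathbf M_0$. The straightening coordinates can be obtained by changing only the variables $w$ of a reduced chart.*

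*Proof.* A local analytic solution of (3) in the variables $w$ defines a compatible connection. The curvature $R(a,e)e$ is tangent to a totally geodesic hypersurface whenever $a$ and $e$ are. Thus $\xi a=\xi e=0$ implies $\xi R(a,e)e=0$.

Regular zeros exist by (R). Lemmas 5 and 6 give

$$R(a,e)e\wedge a\wedge e=0$$

for all $a$ and an open set of $e$, and hence for all $e$.

So $a\mapsto R(a,e)e$ induces a scalar map on $V/\mathbb Re$. Taking the trace shows that the scalar $\alpha(e)$ is a quadratic form in $e$. Therefore

$$R(a,e)e=\alpha(e)a+\beta(a,e)e,$$

where $\beta$ is bilinear and $\beta(e,e)=-\alpha(e)$.

Define $S$ by $S(e,a)-2S(a,e)=\beta(a,e)$, which has a unique solution. The two sides of (6) then agree when $b=c$. Their difference is antisymmetric in $(a,b)$ and in $(b,c)$, so it is alternating. It also satisfies the first Bianchi identity, and so it is zero.

Weyl's theorem now gives coordinates in which geodesics are lines. In these coordinates totally geodesic hypersurfaces are locally hyperplanes. $\square$

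## 6 Analysis

We now construct the input sequences. We first describe the parameters at which the adversary controls the algorithm. We then show that these fill cones with apex at the target, and that every nearby start can be brought into such a cone. A target $p_\star$ and a rule of gradient type are fixed throughout.

### 6.1 Steering with Correct Labels

Call $p$ *steerable* if there are inputs $x_1,\dots,x_n$ with independent features at $p$ such that

$$r(p,x_i)=0,\qquad\partial_xr(p,x_i)\neq0 .$$

This is an open condition on $p$, and it does not involve the rule.

**Lemma 9.** *Let $Y$ be a smooth vector field with $Y(p)\in P(p)\mathcal F_p$. Suppose an integral curve $p(\tau)$, $0\le\tau\le1$, consists of steerable points. For every $\varepsilon>0$, some finite sequence of correctly labelled examples takes $p(0)$ to within $\varepsilon$ of $p(1)$, with cumulative loss less than $\varepsilon$.*

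*Proof.* Near a steerable point, the implicit function theorem gives smooth inputs $x_i(p,\delta)$ with $r(p,x_i(p,\delta))=\delta$ for all small $\delta$. By (1), presenting this input moves $p$ to

$$p-\delta\,Y_i(p)+O(\delta^2),$$

where $Y_i(p)$ is $\kappa P\xi^\top$ evaluated at $(p,x_i(p,0))$. The vectors $Y_i$ form a basis of $P\mathcal F_p$, so $Y=\sum_ic_iY_i$ with smooth coefficients.

Take $n$ consecutive steps with $\delta=-hc_i$. Together they move $p$ to $p+hY(p)+O(h^2)$, at a loss of $O(h^2)$. Finitely many such neighbourhoods cover the curve, so these estimates are uniform near it. After $1/h$ such blocks, the standard estimate for Euler's method gives an endpoint error of $O(h)$. The total loss is also $O(h)$. $\square$

The inputs used can be kept arbitrarily close to those that witness steerability along the curve.

**Lemma 10.** *Suppose the PMC is identifiable and $p$ is steerable. There are a ball about $p$, a finite set of inputs and $c>0$, such that from every start in the ball some sequence of these inputs gives $\liminf_T\mathbf{loss}_T/T\ge c$.*

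*Proof.* Take a closed coordinate ball $W$ of steerable points about $p$. Since $n=N$, Lemma 9 applies to every constant vector field. So each $p'\in W$ can be taken to a different point in the interior of $W$ by a finite sequence. This sequence has positive loss, because the rule does not move without an error.

By continuity, the same sequence takes a neighbourhood of $p'$ into the interior of $W$, with at least half that loss. Finitely many such neighbourhoods cover $W$. The corresponding sequences have bounded length and loss bounded below, and they can be concatenated indefinitely. $\square$

### 6.2 Cones of Steerable Points

Let $p_\star\in\mathbf M_0$ be the centre of a reduced chart $(w,q)$. We apply Section 5 at $p_\star$.

**Lemma 11.** *Let $e_0$ be an exposed unit vector. For all small $\epsilon>0$, every point $(w,q)$ with $w$ in the convex set*

$$\mathcal C=\big\{w:\ 0<\|w\|<\epsilon,\ \big\|w/\|w\|-e_0\big\|<\epsilon\big\}$$

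*is steerable.*

*Proof.* At $w=\lambda e$, the quotient

$$r/\lambda=\xi(x)e+\tfrac{\lambda}{2}H_x[e]+O(\lambda^2) \tag{7}$$

is analytic in $(\lambda,e,x)$, including at $\lambda=0$. The regular zeros $x_i$ that expose $e_0$ therefore continue to zeros $x_i(\lambda,e)$ of (7). For small $\lambda\ne0$, they satisfy $r=0$ and $\partial_xr\neq0$.

At such a zero, (7) shows that the feature at $\lambda e$, applied to $e$, equals

$$\xi(x)e+\lambda H_x[e]+O(\lambda^2)=\tfrac\lambda2H_x[e]+O(\lambda^2).$$

Complete $e_0$ to a basis by vectors $b_2,\dots,b_n$. In the basis $e,b_2,\dots,b_n$, the determinant of the $n$ features is $\lambda/2$ times a smooth function of $(\lambda,e)$. At $(0,e_0)$ this function equals

$$\det\big(H_{x_i}[e_0],\ \xi(x_i)b_2,\dots,\xi(x_i)b_n\big)_{i=1}^n .$$

It is nonzero because the vectors (5) are independent. $\square$

After a linear change of $w$, we may assume that the $w$-block of $P(p_\star)$ is the identity. Where $\xi\neq0$, put $\hat\xi=\xi/\|\xi\|$ and $\Pi_x=\hat\xi(x)^\top\hat\xi(x)$. By (1), one step with a fixed input $x$ gives

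$$w'=L_xw+O\big(\|w\|(\|w\|+\|q\|)\big),\qquad q'=q+O(\|w\|), \tag{8}$$

where $L_x=I-\gamma(p_\star,x)\Pi_x$.

**Lemma 12.** *Suppose (3) has no solution at $p_\star$ and the rule is moderate there. For every $e\neq0$, some finite product of the matrices $L_x$ takes $e$ to an exposed vector.*

*Proof.* Work in a ball of inputs on which $0<|1-\gamma|<1$. Put $e_0=e$, and choose $x_1,\dots,x_n$ in turn, setting $e_j=(I-\Pi_{x_j})e_{j-1}$. We require that

- $\xi(x_j)$ is independent of the earlier features;
- $\xi(x_j)e\ne0$ and $e_j\neq0$;
- $x_n$ is not a critical point of $x\mapsto\hat\xi(x)e_{n-1}$.

Each condition excludes only a nowhere dense set, since the features span $V^*$ on every open set. For the last condition, note that $\hat\xi e_{n-1}$ vanishes at $x_{n-1}$ but not identically, so it is not constant.

The derivatives of the unit vector $\hat\xi$ are orthogonal to $\hat\xi$. Hence $\partial_x(\hat\xi e_n)=\partial_x(\hat\xi e_{n-1})\ne0$ at $x_n$, and $x_n$ is a regular zero of $e_n$. Let $D$ be the function given by Lemma 7 for a patch about $e_n$.

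Consider the polynomial map

$$\Psi(\lambda_1,\dots,\lambda_n)=\big(I-(1-\lambda_n)\Pi_{x_n}\big)\cdots\big(I-(1-\lambda_1)\Pi_{x_1}\big)e .$$

We have $\Psi(0)=e_n$. At $(1,\dots,1)$, its Jacobian has the independent columns $\Pi_{x_j}e$. Its Jacobian determinant is therefore a nonzero polynomial, and the image of every neighbourhood of $0$ has interior points. It follows that the analytic function $D\circ\Psi$ is not identically zero near $0$.

Each sequence $(1-\gamma(p_\star,x_j))^m$, $m\ge1$, consists of nonzero numbers tending to $0$. Applying the identity theorem one variable at a time, we find integers $m_j$ such that $D\circ\Psi\neq0$ at $\lambda_j=(1-\gamma(p_\star,x_j))^{m_j}$. At that point $\Psi=L_{x_n}^{m_n}\cdots L_{x_1}^{m_1}e$. $\square$

### 6.3 Proof of the Dichotomy

*Proof of Theorem 3.* Suppose (3) is solvable on $\mathbf M_0$. Proposition 8 gives flatness. Take a metric that is Euclidean in a straightening chart near $p_\star$. Summing the inequality of Proposition 4 proves (a).

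Now suppose (3) is solvable at no point of $\mathbf M_0$. In any straightening chart $\Gamma=0$ would be a solution, and $\mathbf M_0$ is dense. So the PMC is flat nowhere. Fix $p_\star\in\mathbf M_0$ and a rule that is moderate there.

For each unit vector $e$, Lemma 12 gives a finite input sequence whose linearisation takes $e$ to an exposed vector. Positive multiples of exposed vectors are exposed, so Lemma 11 gives a cone $\mathcal C$ about its direction. By (8), the actual sequence takes $(w,q)$ to a point whose $w$-component lies in $\mathcal C$. This holds provided that $w/\|w\|$ is near $e$ and that $\|w\|$ and $\|q\|$ are small. The loss incurred is $O(\|w\|^2)$.

By compactness of the unit sphere, finitely many sequences and cones $\mathcal C_1,\dots,\mathcal C_l$ suffice for all starts with $w\ne0$ in some neighbourhood $U$ of $p_\star$. These are exactly the starts in $U$ with $f_{p_0}\neq f_{p_\star}$.

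Fix a point $\bar w_j$ in each cone. Suppose the algorithm has reached $w_1\in\mathcal C_j$. Let $\pi$ be the matrix of the projection $(w,q)\mapsto w$, and put

$$Y=P\pi^\top(\pi P\pi^\top)^{-1}(\bar w_j-w_1).$$

This field takes values in $P\mathcal F_p$. In unit time its flow moves $w$ along the segment from $w_1$ to $\bar w_j$, which lies in $\mathcal C_j$. It changes $q$ by at most a fixed multiple of the cone's radius. The flow therefore stays in the chart if the cones and $U$ were chosen small enough.

By Lemma 9, we can bring $w$ arbitrarily close to $\bar w_j$ at arbitrarily small additional loss. The vector $w$ is an invertible linear function of the errors at $z_1,\dots,z_n$. One of these errors is thus at least a constant $\rho>0$ in absolute value. This proves the first assertion of (b). In the identifiable case, Lemma 10 applied at the finitely many points $\bar w_j$ proves the second.

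Finally, let $K$ consist of the $z_j$, the inputs of the finitely many initial sequences, and small closed balls about the exposing zeros. All inputs used lie in $K$, and $\xi(p_\star,\cdot)\ne0$ there. $\square$

Moderation was used only to enter the cones. This justifies the remark after Theorem 3.

### 6.4 Constraint Manifolds

Section 2 of [1] asks how to exploit the knowledge that the weights of a linear predictor lie on a manifold. The next result shows that updates confined to a curved manifold lose the guarantee of LMS.

**Corollary 13.** *Let $\mathbf M\subseteq\mathbb R^k$ be a connected analytic submanifold of dimension at least three, and let $f_p(x)=\langle p,x\rangle$. Unless $\mathbf M$ is an open subset of an affine subspace, both assertions of Theorem 3(b) hold.*

*Proof.* The feature of $x$ is its restriction to the tangent space. So the PMC is identifiable and satisfies (R).

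Suppose (3) holds at $p$. By analytic continuation it holds for all $x\in\mathbb R^k$. Adding a normal vector $\nu$ to $x$ leaves $\xi$ unchanged. It changes $H[e]$ by $\langle\mathrm{II}(e,e),\nu\rangle$, where $\mathrm{II}$ is the second fundamental form. Hence $\mathrm{II}=0$ at $p$. In case (a) this holds on a dense set, so $\mathbf M$ is open in an affine subspace. $\square$

The corollary covers spheres, rotation groups and manifolds of low-rank matrices, when their dimension is at least three.

### 6.5 Neural Networks

A function $\sigma$ is *algebraic* if $Q(s,\sigma(s))\equiv0$ for some nonzero polynomial $Q$. The activations tanh, logistic, softplus, GELU and sine are analytic on $\mathbb R$ and are not algebraic.

**Theorem 14.** *Consider a fully connected network with $k\ge2$ inputs, at least one hidden layer, arbitrary widths and one affine output unit. All weights and biases are trained. Suppose the activation $\sigma$ is analytic on $\mathbb R$ and not algebraic. Then (R) holds, and the PMC is in case (b) of Theorem 3.*

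*Proof.* The derivatives of $f$ with respect to the bias and first two weights of a first-layer unit have the form $\delta(x)(1,x^1,x^2)$. For suitable parameters $\delta\not\equiv0$, which gives (R). Solvability of (3) is unaffected by enlarging $\Omega$, so we take $\Omega=\mathbb R^k$.

Suppose case (a) holds. Let $w$ be the reduced straightening coordinates of Proposition 8 near some $o\in\mathbf M_0$. The output bias ensures that $\xi$ never vanishes. For $z=(x,y)$ near $z_0=(0,f_o(0))$, the solution set of $z$ near $o$ is a hyperplane

$$\{w:\langle a(z),(w,1)\rangle=0\},$$

where $a(z)\in\mathbb R^{n+1}$ is defined up to scale.

Consider the group of maps $z\mapsto\lambda z+\zeta$ of $\mathbb R^{k+1}$, with $\lambda>0$. Each takes the graph of a network to the graph of another, by a smooth change of the first and last layers. Group elements near the identity therefore act smoothly on $w$, and they take solution sets to solution sets.

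This action is projective. Indeed, the standard flat connection in $w$ and its pullback under a group element are both compatible with the PMC. Their difference $\Gamma$ satisfies $\xi\Gamma(e)=0$ whenever $\xi e=0$. By Lemma 5, $\Gamma(e)$ is parallel to $e$ on an open set, and hence for all $e$. So the two connections have the same geodesics, and the group element takes line segments to line segments. By the fundamental theorem of projective geometry, a local diffeomorphism with this property in dimension at least two is projective.

We obtain a local representation of the group in $SL(n+1,\mathbb R)$, acting on hyperplanes. Translation by $\zeta$ acts as $\exp A(\zeta)$, with $A$ linear in $\zeta$. Conjugating by a dilation shows that $A(\zeta)$ is similar to $\lambda A(\zeta)$ for all $\lambda$ near $1$. Hence $A(\zeta)$ is nilpotent. Up to scale,

$$a(z_0+\zeta)=\exp\big(A(\zeta)\big)\,a(z_0),$$

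and the right side is a polynomial in $\zeta$ of degree at most $n$.

For every $p$ near $o$, a nonzero polynomial of degree at most $n$ therefore vanishes on the graph of $f_p$. Equivalently, the functions $x^\alpha f_p(x)^j$ with $|\alpha|+j\le n$ are linearly dependent. Their Gram determinant on the unit cube is analytic in $p$, so it vanishes for all $p$. It then vanishes for every uniform limit of networks on the cube.

The function $\sigma(x^1)$ is such a limit. To see this, use one unit in each hidden layer, and in the later layers use

$$\frac{\sigma(b+\epsilon s)-\sigma(b)}{\epsilon\,\sigma'(b)}\longrightarrow s\qquad(\epsilon\to0),$$

where $\sigma'(b)\neq0$. Thus $Q(x,\sigma(x^1))\equiv0$ for a nonzero polynomial $Q$. Taking a nonzero coefficient of a monomial in $x^2,\dots,x^k$ shows that $\sigma$ is algebraic. This is a contradiction. $\square$

For tanh networks we can also treat distant starts and arbitrary learning rates. We use a theorem of Fefferman [17]. Within an open dense set of parameters, fully connected tanh networks that compute the same function differ only by permutations and sign changes of hidden units. His networks also apply tanh at the output, which does not affect this statement. A reduced chart with $n<N$ would give a continuum of equivalent parameters. Hence tanh networks are identifiable.

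**Corollary 15.** *Let $\sigma=\tanh$ in Theorem 14. Then both assertions of Theorem 3(b) hold. Moreover, the following holds for almost every pair $(p_0,p_\star)$ such that $f_{p_0}$ and $f_{p_\star}$ agree somewhere in $\Omega$. For every rule of gradient type, some sequence with finitely many distinct, correctly labelled examples gives $\liminf_T\mathbf{loss}_T/T>0$.*

*Proof.* The first statement follows from identifiability. For the second, by Lemma 10 it suffices to show that $p_0$ is steerable. Write $p_0=(p',b)$, where $b$ is the output bias. Neither $\xi$ nor $\partial_xr$ depends on $b$.

Where $\partial_xr\ne0$, the vector fields $(\partial_ir)\partial_j-(\partial_jr)\partial_i$ on $\Omega$ span the tangent space to the level set of $r$. By analyticity, $\xi$ and its iterated derivatives along these fields at $x$ have the same span as $\xi$ on the level set near $x$.

This span has dimension $n$ for some $(p',p_\star,x)$. Indeed, the exposing zeros of Lemma 7 lie on one connected regular piece of a zero set, and so do their continuations in Lemma 11. Multiply a suitable minor by $\|\partial_xr\|^2$. This gives an analytic function $\Delta(p',p_\star,x)\not\equiv0$ such that $p_0$ is steerable whenever $\Delta\neq0$ at some zero of $r$.

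For almost every $(p',p_\star)$, the function $\Delta(p',p_\star,\cdot)$ is not identically zero. It can then vanish on only countably many entire nonempty regular level sets of $r$. Otherwise uncountably many of them would cross one coordinate box in which $r$ is a coordinate, and this would force $\Delta\equiv0$.

Varying $b$ selects the level set on which the error is zero. By Sard's theorem the critical levels form a null set. Fubini's theorem completes the proof. $\square$

## 7 Conclusion

We determined when a choice of geometry can make gradient descent locally stable on arbitrary noise-free data. For analytic model classes with at least two effective inputs, this is possible at a generic target exactly when the class is flat. The total geodesy condition of [1] is therefore the right one: it is sufficient, and if any rule of gradient type is stable at a generic target, then some metric satisfies it there. Curved constraint manifolds and fully connected networks, under the assumptions of Sections 6.4 and 6.5, fail the condition.

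These are worst-case results, and they do not conflict with convergence under random sampling. We have not estimated the constants $\rho$ and $c$, or the length of the steering sequences. Scalar inputs, non-analytic activations such as ReLU, and rules such as momentum that move without an error are outside our assumptions. It would be interesting to know how much additional memory a learner needs to recover a loss bound on a curved class.

## References

1. Krakowski, K.A., Mahony, R.E., Williamson, R.C., Warmuth, M.K.: Online learning on spheres. Manuscript
2. Cesa-Bianchi, N., Long, P.M., Warmuth, M.K.: Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Transactions on Neural Networks **7** (1996) 604–619
3. Kivinen, J., Warmuth, M.K.: Exponentiated gradient versus gradient descent for linear predictors. Information and Computation **132** (1997) 1–63
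4. Helmbold, D.P., Kivinen, J., Warmuth, M.K.: Relative loss bounds for single neurons. IEEE Transactions on Neural Networks **10** (1999) 1291–1304
5. Doron-Arad, I., Mehalel, I., Mossel, E.: Online realizable regression and applications for ReLU networks. arXiv:2602.19172 (2026)
6. Ghai, U., Lu, Z., Hazan, E.: Non-convex online learning via algorithmic equivalence. In: Advances in Neural Information Processing Systems 35 (2022)
7. Azizan, N., Lale, S., Hassibi, B.: Stochastic mirror descent on overparameterized nonlinear models. IEEE Transactions on Neural Networks and Learning Systems **33** (2022) 7717–7727
8. Hanke, M., Neubauer, A., Scherzer, O.: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numerische Mathematik **72** (1995) 21–37
9. Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., Varvitsiotis, A.: Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373 (2026)
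10. Zheng, Z.: Linear regret for Oja's algorithm under oblivious rank-one rewards. arXiv:2612.14446 (2026)
11. Schliserman, M., Buzaglo, G., Evron, I., Soudry, D.: Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559 (2026)
12. Shumailov, I., Shumaylov, Z., Kazhdan, D., Zhao, Y., Papernot, N., Erdogdu, M.A., Anderson, R.: Manipulating SGD with data ordering attacks. In: Advances in Neural Information Processing Systems 34 (2021)
13. Chow, W.L.: Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. Mathematische Annalen **117** (1939) 98–105
14. Douglas, J.: The general geometry of paths. Annals of Mathematics **29** (1927) 143–168
15. Weyl, H.: Zur Infinitesimalgeometrie: Einordnung der projektiven und der konformen Auffassung. Nachrichten von der Gesellschaft der Wissenschaften zu Göttingen (1921) 99–112
16. Cartan, É.: Leçons sur la géométrie des espaces de Riemann. Gauthier-Villars, Paris (1928)
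17. Fefferman, C.: Reconstructing a neural net from its output. Revista Matemática Iberoamericana **10** (1994) 507–555
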